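# Worst-Case Order of Moment-Matching-Based Reduced Models of MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of states needed by a locally stable model to match a nonlinear moment with precision of degree $\kappa\ge2$ is studied. The system has $m$ inputs and $p<m$ outputs. The signal generator has order $\sigma$, and its linearization has a semisimple imaginary spectrum, independent outputs and minimal observability index. It is shown that every moment is matched by a polynomial model of order at most $\theta\sigma+2m$, where
$$\theta=1-\frac{m-p}{m+\max\{(\kappa-1)p,\ \lfloor\kappa/2\rfloor m\}}<1 .$$
The constant $\theta$ cannot be lowered: for fixed $m,p,\kappa$ and a family of periodic generators, some moments require $\theta\sigma-O(\sigma^{1-1/\kappa})$ states of any smooth stable model. For fixed $m,p,\kappa$, the methods of Huang and Astolfi guarantee only the order $\sigma-O(1)$. For $p\ge m$ their order $\sigma-m$ is proved to be exactly optimal in the worst case.

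**Keywords:** Model reduction, Moment matching, Polynomial nonlinear systems, Minimal order, Sylvester equation

## 1. Introduction

A reduced-order model is useful to the extent that it is small, so a basic question about any reduction criterion is how few states can meet it. This paper addresses that question for nonlinear moment matching.

For linear systems, moment matching is rational interpolation, and interpolants of least degree have long been studied [1, 2]. Astolfi [3] described moments through the steady-state response to a signal generator. This carries the notion over to nonlinear systems and gives models of the same order $\sigma$ as the generator; see also [4]. Recent work concerns the computation of moments [5], their realization on quadratic manifolds [6], and their definition when the invariance equation has several solutions [7].

The closest work is by Huang and Astolfi [8], who use the power-series technique of output regulation [9] to go below $\sigma$. They give two sufficient conditions on the order. Method I [8, Theorem 4] needs $\sigma-m$ states. Method II [8, Theorem 6] appears to need only about $p\sigma/m$ states when $\sigma$ is large, but it assumes that certain lifted matrix pairs have minimal observability indices [8, Assumption 8]. Proposition 1 below shows that this assumption fails unless the order is within a constant of $\sigma-m$. These results therefore leave open whether a fixed fraction of the states can be saved.

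Under the hypotheses on the generator stated in the abstract, the contributions are as follows.

1. For $p<m$ and $\kappa\ge2$, a construction called Method III matches every moment with at most $\theta\sigma+2m$ states. It needs no hypothesis on lifted matrices. For example, with four inputs, one output, $\sigma=400$ and $\kappa=3$, the guaranteed order drops from 396 to 250.

2. Lower bounds are proved for all smooth stable models, however they are designed. For fixed $m,p,\kappa$, they show that $\theta$ is the best constant valid for all such generators. If $(\kappa-1)p\ge\lfloor\kappa/2\rfloor m$, it is the best constant for each generator separately.

3. If $\kappa(m-p)\ge m$, the best constant valid for all such generators is also found when only almost every moment has to be matched.

4. If $p\ge m$, or if $\kappa\ge\sigma^2/p$, the order $\sigma-m$ of Method I cannot be improved in the worst case.

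Two known algebraic tools are used. One is the straightening of monomials by elementary symmetric functions [10]. The other is the monomial basis modulo the coefficients of a power of a polynomial, which goes back to Levi [11] and appears in [12, 13]; see [14] for recent work on this ideal. Both are reproved in the appendices in the form needed here.

Section 2 states the problem. Sections 3 and 4 construct the linear and nonlinear parts of the model. Section 5 proves the lower bounds and the main theorem. Section 6 gives examples and Section 7 concludes.

**Notation.** We write $\eta=\lfloor\kappa/2\rfloor$. The polynomial part of a Laurent polynomial $\varphi$ is $[\varphi]_+$. The space of homogeneous polynomials of degree $l$ in $v\in\mathbb R^\sigma$ is $\mathcal P_l$, and a superscript $(l)$ denotes the homogeneous part of degree $l$. The corank of a linear map is the codimension of its range. An operator $L$ on a space $\mathcal E$ is extended to the symmetric powers $\operatorname{Sym}^l\mathcal E$ by the Leibniz rule. For a subspace $V\subset\mathcal E$,
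$$\mathcal W_{l,j}(V)=\sum_{k=0}^{j}L^k\operatorname{Sym}^lV .$$

## 2. Preliminary

Consider a model and a signal generator
$$\dot x=f(x,u),\quad y=h(x,u),\qquad\qquad \dot v=s(v),\quad u=\mathbf u(v),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $v\in\mathbb R^\sigma$. All maps are smooth and vanish at the origin. The linear parts are $(A,B,C,D)$ and $(U,S)$. The model is *stable* if $A$ is Hurwitz. The following assumption holds throughout.

**Assumption 1.** $S$ is diagonalizable with imaginary eigenvalues, $U$ has rank $m<\sigma$, and $(U,S)$ is observable.

The observability index of $(U,S)$ is denoted by $\mu$. It is *minimal* if $\mu=\lceil\sigma/m\rceil$, which is the generic case and is Assumption 6 of [8].

An example is the *periodic generator*, the linear generator with
$$S=I_m\otimes S_0,\qquad U=I_m\otimes U_0 .$$
Here $S_0\in\mathbb R^{\mu\times\mu}$ has the eigenvalues $\mathrm i(2k-\mu+1)$ for $0\le k<\mu$, and $(U_0,S_0)$ is an observable single-output pair. It has $\sigma=m\mu$, and it feeds each channel with an arbitrary combination of equally spaced harmonics.

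### 2.1 Moment Matching with Precision of Degree $\kappa$

The moment of a stable model is $\mathbf y(v)=h(\mathbf x(v),\mathbf u(v))$, where
$$\frac{\partial\mathbf x}{\partial v}s(v)=f(\mathbf x(v),\mathbf u(v)),\qquad \mathbf x(0)=0 .$$
This equation has local $C^\kappa$ solutions, and they all have the same Taylor polynomial of degree $\kappa$ [7, Theorem 3.2 and Proposition 2.4]. Matching with precision of degree $\kappa$, in the sense of [8], involves only that polynomial.

**Definition 1.** A *target* is a tuple $(Y_1,\dots,Y_\kappa)$ with $Y_l\in\mathcal P_l^p$. A stable model *matches* it if $\mathbf y^{(l)}=Y_l$ for $1\le l\le\kappa$. For a given generator, $n_\kappa$ is the least $n$ such that every target is matched by a stable model of order $n$. The number $\bar n_\kappa$ is defined in the same way, with "every" replaced by "Lebesgue almost every".

Clearly $\bar n_\kappa\le n_\kappa$. The order of a matching model can always be increased by adding decoupled stable states.

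### 2.2 Power-Series Solution

Let $L\varphi=\frac{\partial\varphi}{\partial v}Sv$. The eigenvalues of $L$ on $\mathcal P_l$ are sums of eigenvalues of $S$, so they are imaginary. Hence $L-A$ is invertible on $\mathcal P_l^n$ for a stable model. Comparing homogeneous parts, as in [8, 9], gives
$$(L-A)\mathbf x^{(1)}=B\mathbf u^{(1)},\qquad \mathbf y^{(1)}=C\mathbf x^{(1)}+D\mathbf u^{(1)},\tag{1}$$
and, for $l\ge2$,
$$\mathbf y^{(l)}=\Xi_l(f^{(l)},h^{(l)})+\rho_l,\tag{2}$$
where
$$\Xi_l(f^{(l)},h^{(l)})=C(L-A)^{-1}f^{(l)}(\mathbf x^{(1)},\mathbf u^{(1)})+h^{(l)}(\mathbf x^{(1)},\mathbf u^{(1)}).$$
The term $\rho_l$ depends only on the generator and on the model coefficients of degree less than $l$. Each $\mathbf y^{(l)}$ is a rational function of the coefficients, regular on stable models.

Thus, if $\mathbf y^{(1)}=Y_1$ and $\Xi_2,\dots,\Xi_\kappa$ are onto, the target can be matched one degree at a time. The *signal space* of the model is the subspace $V\subset\mathcal P_1$ spanned by the entries of $\mathbf x^{(1)}$ and $\mathbf u^{(1)}$.

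**Lemma 1 (Method I of [8]).** $n_\kappa\le\sigma-m$.

*Proof.* The reduced-order observer [15] provides a Hurwitz $A$ of size $\sigma-m$ and matrices $B,X$ such that $XS=AX+BU$ and $\begin{bmatrix}X\\U\end{bmatrix}$ is invertible. Then $V=\mathcal P_1$, so $h^{(l)}$ alone can give $\mathbf y^{(l)}$ any value. ∎

In particular, every target is the truncated moment of a stable polynomial system. So $n_\kappa$ is the worst case over all stable systems to be reduced.

## 3. Design of the Linear Dynamics

In Sections 3 and 4 we assume $p<m$ and $\kappa\ge2$, and we fix an integer $d\ge1$ such that
$$(\eta+1)(d-1)+\kappa\le\mu-1.\tag{3}$$
Put $N=\mu-1$ and $a=N-d$. By (3), $a\ge1$.

**Definition 2.** A subspace $V$ of a space $\mathcal E$ with operator $L$ is *rich* if $\mathcal W_{l,ld}(V)=\operatorname{Sym}^l\mathcal E$ for $2\le l\le\kappa$.

Richness passes to larger subspaces. It also passes to images under surjective linear maps that intertwine the operators up to a nonzero factor. Finally, it is a full-rank condition on matrices that depend polynomially on $L$ and on a spanning list of $V$, so it survives small perturbations of these data.

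### 3.1 Key Lemmas

Let $T_j$ be the space of polynomials in $t_1,\dots,t_l$ of degree at most $j$ in each variable. Let $\partial=\partial_1+\dots+\partial_l$, where $\partial_i=\partial/\partial t_i$.

**Lemma 2.** If $l\ge2$ and $N\ge(\lfloor l/2\rfloor+1)(d-1)+l$, then
$$T_N=\sum_{k=0}^{ld}\partial^k\big((t_1\cdots t_l)^d\,T_{N-d}\big).$$

*Proof.* See Appendix B. ∎

For a monic $m\times m$ polynomial matrix $Q(z)$ of degree $\mu$, let
$$\mathcal E_Q=\mathbb R[z]^{1\times m}\big/\,\mathbb R[z]^{1\times m}Q,$$
with $L$ acting as multiplication by $z$. We identify $\mathcal E_Q$ with the rows of degree less than $\mu$, and write $\mathcal E_0$ when $Q=z^\mu I$.

**Lemma 3.** Let $w_1,\dots,w_m\in\mathcal E_0$ have linearly independent constant terms. Any subspace $V$ that contains $z^kw_j$ for all $j$ and all $0\le k\le a$ is rich.

*Proof.* The rows $z^kw_j$ with $0\le k\le N$ span $\mathcal E_0$. Fix $2\le l\le\kappa$ and indices $j_1,\dots,j_l$. Define a linear map $T_N\to\operatorname{Sym}^l\mathcal E_0$ by
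$$\prod_i\partial_i^{k_i}t_i^N\ \longmapsto\ \prod_i (z^{k_i}w_{j_i}),\qquad 0\le k_i\le N .$$
It intertwines $\partial$ and $L$, and it sends $(t_1\cdots t_l)^dT_{N-d}$ into $\operatorname{Sym}^lV$. By (3) and Lemma 2, its range lies in $\mathcal W_{l,ld}(V)$. As the indices vary, these ranges span $\operatorname{Sym}^l\mathcal E_0$. ∎

### 3.2 From the Nilpotent Case to an Arbitrary Generator

By the definition of $\mu$, there is a monic $Q$ of degree $\mu$ with $Q(L)\mathbf u^{(1)}=0$. Fix such a $Q$. The map
$$\mathcal E_Q\to\mathcal P_1,\qquad \varphi\mapsto\varphi(L)\mathbf u^{(1)},\tag{4}$$
is onto and commutes with $L$.

Put $Q_\varepsilon(z)=\varepsilon^\mu Q(z/\varepsilon)$. Then $Q_\varepsilon\to z^\mu I$ as $\varepsilon\to0$. For $\varepsilon>0$, the substitution $\varphi(z)\mapsto\varphi(\varepsilon z)$ maps $\mathcal E_{Q_\varepsilon}$ onto $\mathcal E_Q$ and preserves richness.

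For a polynomial matrix $K$ with rows $K_1,\dots,K_p\in\mathbb R[z]^{1\times m}$, let $V(K,Q)\subset\mathcal E_Q$ be spanned by the constant rows and by the rows $[z^{-j}K_iQ]_+$ with $j\ge1$.

**Lemma 4.** Let $r_1,\dots,r_p\ge0$ be integers with $\sum_ir_i\ge(m-p)a$. There is a $K$ with $\deg K_i\le r_i$ such that $V(K,Q)$ is rich.

*Proof.* We may assume $\sum_i r_i=(m-p)a$.

*Step 1: choice of $K$.* Take a set of $(m-p)a$ real numbers. Partition it once into sets $I_1,\dots,I_p$ of sizes $r_i$, and once into sets $J_1,\dots,J_{m-p}$ of size $a$. Let
$$K=\big[\operatorname{diag}(q_1,\dots,q_p)\ \ M\big],\qquad q_i=\prod_{\alpha\in I_i}(z-\alpha),$$
where $M_{ij}$ has degree less than $r_i$, equals 1 on $I_i\cap J_j$, and equals 0 on the rest of $I_i$.

Suppose $K\varphi=0$ for a polynomial column $\varphi$ of degree less than $a$. Evaluating row $i$ on $I_i$, for every $i$, shows that $\varphi_{p+j}$ vanishes on $J_j$. Hence the last $m-p$ entries of $\varphi$ are zero, and then so are the first $p$. Thus $K$ has no nonzero null vector of degree less than $a$.

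*Step 2: the case $Q=z^\mu I$.* For a row $b$ of Laurent polynomials, consider the coefficients of $z^0,z^{-1},\dots,z^{1-a}$ in $bK$. They can be assigned arbitrarily. Indeed, a linear relation among them would give a nonzero $\varphi$ of degree less than $a$ such that $bK\varphi$ has zero constant term for all $b$. This forces $K\varphi=0$, contrary to Step 1.

Choose $b_j$ so that these coefficients are $e_j,0,\dots,0$, where $e_j$ is the $j$-th unit row. Put $w_j=[b_jK]_+$. Then $w_j(0)=e_j$, and for $0\le k\le a$ the row $z^kw_j$ differs from $[z^kb_jK]_+$ by a constant row.

Modulo $z^\mu$, the space $V(K,z^\mu I)$ contains $[z^kK_i]_+$ for every integer $k$. It therefore contains these rows $z^kw_j$, and it is rich by Lemma 3.

*Step 3: general $Q$.* By continuity, $V(K,Q_\varepsilon)$ is rich for small $\varepsilon>0$. The substitution $z\mapsto\varepsilon z$ carries it to $V(K(\varepsilon\,\cdot),Q)$. So $K(\varepsilon z)$ has the required property. ∎

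## 4. Nonlinear Moment Matching Based on Method III

Split the order as $n=\nu_1+\dots+\nu_p$, with each $\nu_i$ equal to $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$. Let $\pi_i(z)=\sum_k\pi_{ik}z^k$ be a real monic Hurwitz polynomial of degree $\nu_i$. Consider the model
$$\begin{aligned}\dot x_{ij}&=x_{i,j-1}-\pi_{i,j-1}\,y_i+g_{i,j-1}(x,u),\qquad 1\le j\le\nu_i,\\ y_i&=x_{i\nu_i}+g_{i\nu_i}(x,u),\end{aligned}\tag{5}$$
for $1\le i\le p$, with $x_{i0}=0$. Each $g_{ik}$ is a polynomial with no constant term and with linear part $\Theta_{ik}u$. Put $\Theta_i(z)=\sum_{k=0}^{\nu_i}\Theta_{ik}z^k$.

The matrix $A$ is block diagonal, with companion blocks of characteristic polynomials $\pi_i$, so the model is stable. Eliminating the states in (1) gives
$$\pi_i(L)\mathbf y_i^{(1)}=\Theta_i(L)\mathbf u^{(1)},\qquad \mathbf x_{ij}^{(1)}=[z^{-j}\pi_i]_+(L)\,\mathbf y_i^{(1)}-[z^{-j}\Theta_i]_+(L)\,\mathbf u^{(1)}.\tag{6}$$
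The same elimination shows that the $i$-th entry of $\Xi_l$ is
$$\pi_i(L)^{-1}\sum_{k=0}^{\nu_i}L^kg_{ik}^{(l)}(\mathbf x^{(1)},\mathbf u^{(1)}).\tag{7}$$
As the $g_{ik}^{(l)}$ vary, this entry ranges over $\pi_i(L)^{-1}\mathcal W_{l,\nu_i}(V)$. Consequently, **if $V$ is rich and $n\ge p\kappa d$, then $\Xi_2,\dots,\Xi_\kappa$ are onto.**

**Theorem 1.** Suppose Assumption 1 holds, $p<m$, $\kappa\ge2$, and $d\ge1$ satisfies (3). If
$$n\ge\max\{m\mu-(m-p)(d+1),\ p\kappa d\},\tag{8}$$
then, for any choice of the $\pi_i$, every target is matched by a model (5) of order $n$ and polynomial degree at most $\kappa$.

*Proof.* The first term in (8) equals $p\mu+(m-p)a$. Hence the integers $r_i=\nu_i-\mu$ are nonnegative and satisfy the hypothesis of Lemma 4. Take $K$ from that lemma.

Since (4) is onto, there are rows $\Theta_i^0$ of degree less than $\mu$ with $\Theta_i^0(L)\mathbf u^{(1)}=\pi_i(L)Y_{1,i}$. Set
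$$\Theta_i=\Theta_i^0+\gamma K_iQ,\qquad\gamma\neq0.\tag{9}$$
Then $\deg\Theta_i\le\nu_i$. Because $Q(L)\mathbf u^{(1)}=0$, equation (6) gives $\mathbf y^{(1)}=Y_1$ for every $\gamma$. It also gives
$$\gamma^{-1}\mathbf x_{ij}^{(1)}\ \longrightarrow\ -[z^{-j}K_iQ]_+(L)\,\mathbf u^{(1)}\qquad\text{as }\gamma\to\infty .$$
These limits and the entries of $\mathbf u^{(1)}$ span the image of $V(K,Q)$ under (4), which is rich. So $V$ is rich for large $\gamma$. Then $\Xi_2,\dots,\Xi_\kappa$ are onto, and (2) can be solved for $l=2,\dots,\kappa$ in turn. ∎

The proof yields the following procedure.

**Algorithm 1 (Method III).** *Input:* the generator, the target, and $d,n$ satisfying (3) and (8). *Output:* the model (5).

1. Choose the $\pi_i$, and compute $Q$ and the $\Theta_i^0$.
2. Form $K$ as in Step 1 of Lemma 4. Replace it by $K(\varepsilon z)$, decreasing $\varepsilon$ until $V(K,Q)$ is rich.
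3. Define $\Theta_i$ by (9), increasing $\gamma$ until $V$ is rich.
4. For $l=2,\dots,\kappa$, compute $\rho_l$ and solve the linear equation (2) for the $g_{ik}^{(l)}$, using (7).

**Remark 1.** With $p$ more states the output equation can be taken to be $y=Cx$. It suffices to raise the degree of each $\pi_i$ by one and to set $g_{i,\nu_i+1}=0$; the proof is unchanged.

Fewer states suffice if a null set of linear moments is excluded.

**Theorem 2.** Under the hypotheses of Theorem 1, with (8) replaced by
$$n\ge\max\{p(\mu-1),\ m(\mu-1-d),\ p\kappa d\},\tag{10}$$
a stable polynomial model of order $n$ matches the target for almost every $Y_1$ and all $Y_2,\dots,Y_\kappa$.

*Proof.* Choose real polynomials $\chi_1,\dots,\chi_m$ of degree $a$ whose $ma$ roots are distinct and negative. By Lemma 3, the span of the elements $L^k\chi_j(L)^{-1}e_j$ with $0\le k\le a$ is rich in $\mathcal E_0$. By continuity it is rich in $\mathcal E_{Q_\varepsilon}$ for small $\varepsilon>0$. Rescaling and applying (4), we find that
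$$\operatorname{span}\{L^k\chi_j(\varepsilon L)^{-1}\mathbf u_j^{(1)}:\ 0\le k\le a,\ 1\le j\le m\}$$
is rich in $\mathcal P_1$. This is the signal space of the system of order $ma$ that passes each input $u_j$ through the filter $1/\chi_j(\varepsilon z)$.

Add $n-ma$ decoupled states with new, distinct negative eigenvalues. The resulting $A$ has simple real spectrum, so it is similar to the block companion matrix of (5) for suitable $\pi_i$. In (5), the coefficients $\Theta$ parametrize all pairs $(B,D)$. Hence $V$ is rich for one $\Theta$, and therefore for all $\Theta$ outside a proper algebraic set.

The linear map $\Theta\mapsto\mathbf y^{(1)}$ given by (6) is onto, because $\nu_i\ge\mu-1$. Almost every $Y_1$ thus has a preimage with rich $V$, and the proof ends as before. ∎

## 5. Lower Bounds on the Order

Failure of $\Xi_\kappa$ to be onto does not by itself rule out matching, since the coefficients of lower degree also act on $\mathbf y^{(\kappa)}$. We first bound what those coefficients can contribute. We then show that the corank of $\Xi_\kappa$ exceeds this bound when $n$ is too small. In Sections 5.1 and 5.2, $\kappa\ge2$.

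### 5.1 Key Lemmas

Put
$$R=(m\kappa+p)\binom{\sigma+\kappa-1}{\kappa-1}.$$

**Lemma 5.** Let $n\le\sigma-m$. Let $\mathcal M$ be either the class of all stable models of order $n$, or its subclass with $\mathbf y^{(1)}=0$. If $\operatorname{corank}\Xi_\kappa>R$ throughout $\mathcal M$, then the values of $\mathbf y^{(\kappa)}$ on $\mathcal M$ form a null set in $\mathcal P_\kappa^p$.

*Proof.* Truncate all models at degree $\kappa$, so that $\mathcal M$ is a semialgebraic set. Let $\mathcal M'\subset\mathcal M$ consist of the models for which the eigenvalues of $A$ are distinct and none is a sum of between 2 and $\kappa$ eigenvalues, with repetitions allowed. This condition is the nonvanishing of a nonzero polynomial in the entries of $A$.

*The set $\mathcal M'$ is dense in $\mathcal M$.* This is clear for the first class. For the second, choose coordinates in which
$$A=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}C_1&0\end{bmatrix},$$
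with $(C_1,A_{11})$ observable. Replace $(A_{11},B_1,A_{22})$ by $(A_{11}+\Lambda C_1,\ B_1+\Lambda D,\ A_{22}+\Gamma)$. For small $(\Lambda,\Gamma)$ the model stays stable. Since $\mathbf y^{(1)}=0$, the first block of $\mathbf x^{(1)}$ is unchanged, so $\mathbf y^{(1)}$ stays zero. The pair $(\Lambda,\Gamma)$ can assign the spectrum arbitrarily, so the polynomial above does not vanish identically in $(\Lambda,\Gamma)$. Density follows.

*Parameter count on $\mathcal M'$.* By Poincaré's normal form theorem for nonresonant spectra [16], a polynomial change of the state gives $f(x,0)=Ax+O(\|x\|^{\kappa})$. We may also put $A$ in real block diagonal form, with blocks of size one or two determined by the eigenvalues. These changes preserve $\mathbf y^{(1)},\dots,\mathbf y^{(\kappa)}$. The coefficients of degree less than $\kappa$ then consist of:

- $n$ parameters in $A$;
- at most $nm\binom{\sigma+\kappa-2}{\kappa-2}\le m(\kappa-1)\binom{\sigma+\kappa-1}{\kappa-1}$ coefficients of monomials in $f$ that contain an input;
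- at most $p\binom{\sigma+\kappa-1}{\kappa-1}$ coefficients in $h$.

Their total number is at most $R$. When they are fixed, (2) confines $\mathbf y^{(\kappa)}$ to an affine subspace of codimension greater than $R$. The image of $\mathcal M'$ is therefore a semialgebraic set of dimension less than $\dim\mathcal P_\kappa^p$. Its closure has the same dimension [17], and by continuity it contains the image of $\mathcal M$. ∎

Two integers are now attached to a stable model. Put $V_j=V+LV+\dots+L^jV$.

- The *depth* $\delta$ is the least $j$ with $V_j=\mathcal P_1$. Note that $\delta\le\mu-1$.
- The integer $\nu\ge0$ is the largest one for which the rows of $C,CA,\dots,CA^{\nu-1}$ are linearly independent. Note that $p\nu\le n$.

**Lemma 6.** $\operatorname{corank}\Xi_\kappa\ge\operatorname{codim}\mathcal W_{\kappa,\nu}(V)$.

*Proof.* For a polynomial row $w(z)=\sum_k w_kz^k$, the product $w(z)C(zI-A)^{-1}$ is polynomial exactly when $\sum_k w_kCA^k=0$. The least degree of a nonzero row with this property is $\nu$. Take such a row $w$ of degree $\nu$. The product then has degree less than $\nu$, so $w(L)$ maps the range of $\Xi_\kappa$ into $\mathcal W_{\kappa,\nu}(V)$.

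The entries of $w$ have no common imaginary root. Otherwise we could divide $w$ by the real minimal polynomial of that root. Since $A$ is Hurwitz, the product would remain polynomial, contradicting minimality. By Bézout's identity, $w(L):\mathcal P_\kappa^p\to\mathcal P_\kappa$ is therefore onto, and the inequality follows. ∎

**Lemma 7.** For every stable model the following hold.

1. $\sigma\le n+m(\delta+1)$.
2. If $\mathbf y^{(1)}=0$, then $\sigma\le n+m(\delta+1)-p\min\{\nu,\delta+1\}$.
3. If $t,j\ge0$ are integers with $\kappa(\delta-t)>j$, then $\operatorname{codim}\mathcal W_{\kappa,j}(V)\ge\binom{t+\kappa}{\kappa}$.

*Proof.* By (1), $V_\delta=\mathcal P_1$ is spanned by the entries of $\mathbf x^{(1)}$ and of $L^k\mathbf u^{(1)}$ for $0\le k\le\delta$. This gives 1.

If $\mathbf y^{(1)}=0$, the identities $L^k\mathbf y^{(1)}=0$ for $0\le k<\min\{\nu,\delta+1\}$ are linear relations among these spanning elements. Their coefficients on $\mathbf x^{(1)}$ are the rows of $CA^k$, so the relations are independent. This gives 2.

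For 3, take a basis of $\mathcal P_1$ adapted to the strictly increasing chain $V_0\subset\dots\subset V_\delta$. Give weight $k$ to the basis elements added at step $k$, and let weights add in products. Then $\operatorname{Sym}^\kappa V$ has weight 0, and $L$ raises weight by at most one. So $\mathcal W_{\kappa,j}(V)$ lies in the span of the monomials of weight at most $j$. Choose one basis element of each weight $\delta-t,\dots,\delta$. All $\binom{t+\kappa}{\kappa}$ monomials of degree $\kappa$ in these elements have weight greater than $j$. ∎

The periodic generator has a second obstruction, which does not involve $\nu$.

**Lemma 8.** Consider the periodic generator and put $N=\mu-1$. Let $t\ge0$ be an integer with $\kappa t\le\lfloor N/(\eta+1)\rfloor$. If $\delta>\lceil N/(\eta+1)\rceil+2t$, then $\operatorname{codim}\mathcal W_{\kappa,j}(V)\ge(t+1)^\kappa$ for every $j$.

*Proof.* We work over $\mathbb C$.

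*Step 1: reduction to one channel.* Since $V_{\delta-1}\ne\mathcal P_1$, there is a vector $v_0\ne0$ such that all forms in $V$ vanish at $v_0,Sv_0,\dots,S^{\delta-1}v_0$. These vectors are independent, for otherwise they would span an invariant subspace contained in $\ker U$.

Let $V(w)$ be the space of all linear forms that vanish at $w,Sw,\dots,S^{\delta-1}w$. It depends continuously on $w$ near $v_0$, and $V\subset V(v_0)$. By lower semicontinuity of rank,
$$\operatorname{codim}\mathcal W_{\kappa,j}(V)\ge\operatorname{codim}\mathcal W_{\kappa,j}(V(w))$$
for all $w$ near $v_0$. Choose such a $w=w_0+\dots+w_N$, where $w_k\neq0$ and $Sw_k=\mathrm i(2k-N)w_k$. Restrict all polynomials to the span of the $w_k$. Restriction is onto and commutes with $L$, so it cannot increase the codimension.

*Step 2: passage to symmetric polynomials.* Let $\xi_0,\dots,\xi_N$ be the coordinates dual to the $w_k$. A form $\sum_kb_k\xi_k$ in the restriction of $V(w)$ satisfies $\sum_kb_k(2k-N)^i=0$ for $0\le i<\delta$. Equivalently, $\sum_kb_k\zeta^k$ is divisible by $(\zeta-1)^\delta$.

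Identify $\xi_{k_1}\cdots\xi_{k_\kappa}$ with the symmetrization of $t_1^{k_1}\cdots t_\kappa^{k_\kappa}$. Forms of degree $\kappa$ become the symmetric elements of $T_N$, with $l=\kappa$, and $L$ becomes $\mathrm i(2\sum_it_i\partial_i-\kappa N)$. Let
$$\mathcal J=\operatorname{span}\Big\{g\prod_{i=1}^\kappa(\tau+t_i)^\delta:\ \tau\in\mathbb C,\ g\in T_{N-\delta}\text{ symmetric}\Big\}.$$
Taking $\tau=-1$ shows that $\mathcal J$ contains the restriction of $\operatorname{Sym}^\kappa V(w)$. Also, $\mathcal J$ is invariant under a common scaling of the $t_i$, and hence under $L$. It remains to bound the codimension of $\mathcal J$.

*Step 3: counting.* Write $\prod_i(\tau+t_i)=\sum_{i=0}^\kappa c_i\tau^i$. By the fundamental theorem on symmetric polynomials, the symmetric elements of each $T_r$ correspond bijectively to the forms of degree $r$ in $c_0,\dots,c_\kappa$. Under this correspondence, $\mathcal J$ is the degree $N$ part of the ideal generated by the coefficients of $(\sum_ic_i\tau^i)^\delta$. By Lemma 9 in Appendix A, its codimension is the number of nonnegative integer vectors $(k_0,\dots,k_\kappa)$ with
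$$\sum_ik_i=N,\qquad k_i+k_{i+1}\le\delta-1\quad(0\le i<\kappa).$$
Distribute $N$ as evenly as possible among the $\eta+1$ entries with even index. Then add any integers between 0 and $t$ to $k_1,\dots,k_\kappa$, and subtract their sum from $k_0$. The hypotheses ensure that all $(t+1)^\kappa$ resulting vectors qualify. ∎

### 5.2 The Optimal Order

For $p<m$, define
$$\theta_1=\frac{\kappa p}{m+(\kappa-1)p},\qquad \theta_2=1-\frac{m-p}{(\eta+1)m},\qquad \vartheta_1=\frac{\kappa p}{m+\kappa p},\qquad \vartheta_2=\frac{\eta}{\eta+1}.$$
Put $\theta=\max\{\theta_1,\theta_2\}$, which is the constant in the abstract, and $\vartheta=\max\{\vartheta_1,\vartheta_2\}$. The main result of the paper is the following.

**Theorem 3.** Let $p<m$ and $\kappa\ge2$, and suppose Assumption 1 holds. There is a constant $c$, depending only on $m,p,\kappa$, for which the following statements hold.

1. If $\mu=\lceil\sigma/m\rceil$, then
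$$n_\kappa\le\theta\sigma+2m,\qquad \bar n_\kappa\le\max\{\vartheta,p/m\}\,\sigma+2m .$$
2. For every generator,
$$n_\kappa\ge\theta_1\sigma-c\,\sigma^{1-1/\kappa},\qquad \bar n_\kappa\ge\vartheta_1\sigma-c\,\sigma^{1-1/\kappa}.$$
3. For the periodic generator,
$$n_\kappa\ge\theta\sigma-c\,\sigma^{1-1/\kappa},\qquad \bar n_\kappa\ge\vartheta\sigma-c\,\sigma^{1-1/\kappa}.$$

*Proof.* *Part 1.* The largest integer satisfying (3) is $d_0=\lfloor(\mu-1-\kappa)/(\eta+1)\rfloor+1$. Since $\kappa\le2\eta+1$, we have $d_0+2>\mu/(\eta+1)$. Take
$$d=\min\Big\{d_0,\ \Big\lfloor\frac{m\mu-m+p}{m+(\kappa-1)p}\Big\rfloor\Big\}.$$
Then $p\kappa d\le m\mu-(m-p)(d+1)$ and $(m-p)(d+2)>(1-\theta)m\mu$. If $d\ge1$, Theorem 1 gives
$$n_\kappa\le m\mu-(m-p)(d+1)<\theta m\mu+m .$$
If $d\le0$, then $(1-\theta)m\mu<2m$, and Lemma 1 gives $n_\kappa\le m\mu-m<\theta m\mu+m$. The first bound now follows from $m\mu<\sigma+m$.

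For $\bar n_\kappa$, take $d=\min\{d_0,\lfloor m(\mu-1)/(m+\kappa p)\rfloor\}$. Then $p\kappa d\le m(\mu-1-d)$ and $d+2>(1-\vartheta)\mu$. Theorem 2 if $d\ge1$, or Lemma 1 if $d\le0$, gives $\bar n_\kappa\le\max\{\vartheta,p/m\}m\mu+m$, and the second bound follows.

*Part 2.* Put $t=\lceil(\kappa!R)^{1/\kappa}\rceil$. Then $t=O(\sigma^{1-1/\kappa})$ and $(t+1)^\kappa\ge\binom{t+\kappa}{\kappa}>R$.

Let $n=n_\kappa$, which is at most $\sigma-m$ by Lemma 1. Every target with $Y_1=0$ is matched at order $n$. By Lemma 5, some stable model of order $n$ with $\mathbf y^{(1)}=0$ has $\operatorname{corank}\Xi_\kappa\le R$. Lemma 6 and part 3 of Lemma 7 then give
$$\kappa(\delta-t)\le\nu\le n/p.\tag{11}$$
In particular $\min\{\nu,\delta+1\}\ge\delta-t$, so part 2 of Lemma 7 gives
$$\sigma\le n+(m-p)\delta+m+pt.\tag{12}$$
Eliminating $\delta$ between (11) and (12) yields $n_\kappa\ge\theta_1\big(\sigma-m(t+1)\big)$.

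For $n=\bar n_\kappa$, apply Lemma 5 to the class of all stable models. This gives a model that satisfies (11) and
$$\sigma\le n+m(\delta+1).\tag{13}$$
Hence $\bar n_\kappa\ge\vartheta_1\big(\sigma-m(t+1)\big)$.

*Part 3.* For large $\sigma$ we have $\kappa t\le\lfloor(\mu-1)/(\eta+1)\rfloor$. Lemmas 6 and 8 then show that both models found in Part 2 satisfy
$$\delta\le\frac{\sigma}{m(\eta+1)}+2t+1 .$$
Substituting in (12) and (13) gives
$$n_\kappa\ge\theta_2\sigma-2m(t+1),\qquad \bar n_\kappa\ge\vartheta_2\sigma-2m(t+1).$$
Together with Part 2, this proves the claim for large $\sigma$. The remaining values of $\sigma$ are covered by increasing $c$. ∎

**Corollary 1.** Fix $p<m$ and $\kappa\ge2$, and consider generators that satisfy Assumption 1 and have minimal observability index.

1. The equality $n_\kappa=\theta\sigma+O(\sigma^{1-1/\kappa})$ holds for the periodic generators. It holds for all the generators considered if $(\kappa-1)p\ge\eta m$.
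2. Suppose $\kappa(m-p)\ge m$. The equality $\bar n_\kappa=\vartheta\sigma+O(\sigma^{1-1/\kappa})$ holds for the periodic generators. It holds for all the generators considered if also $\kappa p\ge\eta m$.

*Proof.* The three inequalities are equivalent, in order, to $\theta=\theta_1$, $p/m\le\vartheta_1$ and $\vartheta=\vartheta_1$. Apply Theorem 3. ∎

### 5.3 Comparison with Methods I and II

Method I is exactly optimal in two regimes.

**Theorem 4.** Under Assumption 1, $n_\kappa=\sigma-m$ if $p\ge m$ or if $\kappa\ge\sigma^2/p$.

*Proof.* The upper bound is Lemma 1.

Let $p\ge m$. Choose a target for which the first $m$ entries of $Y_1$ are $U(S-I)^{-1}v$. Suppose a stable model of order $n$ matches it, and keep only the first $m$ rows of $C$ and $D$. The pencil
$$Z(z)=\begin{bmatrix}zI-A&-B\\(z-1)C&(z-1)D-I\end{bmatrix}$$
has size $n+m$ and is invertible at $z=1$. Write $\mathbf x^{(1)}=Xv$. If $Sw=\lambda w$, then (1) gives
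$$Z(\lambda)\begin{bmatrix}Xw\\Uw\end{bmatrix}=0 .$$
By observability, $U$ is injective on each eigenspace of $S$. Hence the nonzero polynomial $\det Z$ has at least $\sigma$ zeros, counted with multiplicity. Its degree is at most $n+m$, so $n\ge\sigma-m$.

Now let $\kappa\ge\sigma^2/p$ and $n=\sigma-m-1$. A model has $(n+p)\big(\binom{\sigma+\kappa-1}{\kappa}-1\big)$ coefficients of degree at most $\kappa$. The space of targets has dimension $p\big(\binom{\sigma+\kappa}{\kappa}-1\big)$. This is larger, because the ratio of the two binomial coefficients is $1+\kappa/\sigma$ and $p(1+\kappa/\sigma)>n+p$. The matched targets therefore form a null set. ∎

We turn to Method II. The rows of the matrix $\mathbf W_\kappa$ of [8] span $\operatorname{Sym}^\kappa V$. In the present notation, Assumption 8 of [8] therefore implies
$$\mathcal W_{\kappa,j}(V)=\mathcal P_\kappa\quad\text{for}\quad j=\left\lceil\binom{\sigma+\kappa-1}{\kappa}\Big/\binom{n+m+\kappa-1}{\kappa}\right\rceil-1.\tag{14}$$
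Theorem 6 of [8] also requires $n\ge p(\lceil\sigma/m\rceil-1)$.

**Proposition 1.** Let $p\le m$ and $\kappa\ge2$. If a stable model of order $n\ge p(\lceil\sigma/m\rceil-1)$ satisfies (14), then
$$n>\sigma-m-\frac m\kappa\Big(\frac mp\Big)^{\kappa}.$$

*Proof.* Assume $n<\sigma-m$, since otherwise there is nothing to prove. As $n+m\ge p\sigma/m$, we have
$$j<\Big(\frac{\sigma}{n+m}\Big)^\kappa\le\Big(\frac mp\Big)^\kappa .$$
Part 3 of Lemma 7 with $t=0$ gives $\kappa\delta\le j$. Part 1 of the same lemma gives $\sigma-m-n\le m\delta$. Combining the three inequalities proves the claim. ∎

Thus the number of states that Methods I and II are guaranteed to save stays bounded as $\sigma$ grows. For $p<m$, Method III saves the fraction $1-\theta$ of them asymptotically.

**Remark 2.** In the first example of [8] one has $\sigma=5$ and $m=n=2$, and Assumption 8 is reported to fail for $\kappa=3$. The argument above explains this: $\delta\ge1$ forces $j\ge3$, whereas (14) has $j=1$.

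## 6. Numerical Examples

Take $m=4$, $p=1$ and $\sigma=400$, with any generator that satisfies Assumption 1 and has $\mu=100$. Table 1 lists the orders given by Theorems 1 and 2.

**Table 1.** Guaranteed orders.

| $\kappa$ | $d$ | Method I | Theorem 1 (every target) | $\theta\sigma$ | Theorem 2 (almost every target) | $\vartheta\sigma$ |
|---|---|---|---|---|---|---|
| 2, 3 | 49 | 396 | 250 | 250 | 200 | 200 |
| 4, 5 | 32 | 396 | 301 | 300 | 268 | 266.7 |
| 6 | 24 | 396 | 325 | 325 | 300 | 300 |

The paired rows reflect a general feature: when $m\ge2p$, the constant $\theta$ depends on $\kappa$ only through $\lfloor\kappa/2\rfloor$.

The improvement also occurs in small dimensions. For $m=2$, $p=1$, $\sigma=10$, $\mu=5$ and $\kappa=2$, the choice $d=2$ in Theorem 1 gives order 7, against 8 for Method I.

## 7. Conclusions and Future Works

For $p<m$, fixed $\kappa\ge2$, and generators with minimal observability index that satisfy Assumption 1, the worst-case order of a stable matching model is asymptotically $\theta\sigma$. This order is attained by a polynomial model in observer form. For $p\ge m$ the worst-case order is exactly $\sigma-m$.

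Two questions remain open. When $\theta_2>\theta_1$, a particular non-periodic generator may allow a constant smaller than $\theta$, although not smaller than $\theta_1$. It is also not known whether the error term $O(\sigma^{1-1/\kappa})$ can be reduced. As in [8], the results are local, and they do not estimate the range of amplitudes over which a model is accurate.

## Appendix A. A Monomial Basis

Let $P(\tau)=\sum_{i=0}^lc_i\tau^i$, with indeterminate coefficients and $l\ge1$. Write $P(\tau)^d=\sum_{k=0}^{ld}\omega_k\tau^k$, and let $\mathcal I$ be the ideal generated by the $\omega_k$. A monomial $\prod_ic_i^{k_i}$ is *admissible* if $k_i+k_{i+1}\le d-1$ for $0\le i<l$.

The next lemma is known [11, 12, 13]. The symmetrized products in its proof are those used for quantum Hall states in [18].

**Lemma 9.** Over $\mathbb R$ or $\mathbb C$, the admissible monomials of degree $N$ form a basis of the forms of degree $N$ modulo $\mathcal I$.

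*Proof.* *Spanning.* A non-admissible monomial is divisible by some $c_i^jc_{i+1}^{d-j}$. This factor occurs in one of the $\omega_k$. Among the monomials of that $\omega_k$, it is the unique minimizer of $\sum_ii^2k_i$. Modulo $\mathcal I$, the given monomial is thus a combination of monomials with a larger value of this sum. The sum is bounded in degree $N$, so repeated replacement terminates.

*Independence.* The cases $d=1$ and $N<d$ are immediate, so let $2\le d\le N$. Write an admissible monomial as $c_{\lambda_1}\cdots c_{\lambda_N}$ with $\lambda_1\ge\dots\ge\lambda_N$. Admissibility means that $\lambda_j-\lambda_{j+d-1}\ge2$ for all $j\le N-d+1$.

Split the indices $1,\dots,N$ into their $d-1$ residue classes modulo $d-1$. In a class of size $r$, the entries $\beta_1>\dots>\beta_r$ of $\lambda$ have gaps of at least 2. Hence $(\beta_j-2(r-j))_{j=1}^r$ is a partition. In the variables $\tau_j$ of this class, multiply the monomial symmetric polynomial of that partition by the squared Vandermonde determinant. The result is symmetric, has degree at most $l$ in each variable, and has lexicographically leading monomial $\tau^\beta$ with coefficient 1.

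Multiply these polynomials over all classes, and sum over all permutations of $\tau_1,\dots,\tau_N$. Call the result $G_\lambda$. It has two properties.

- It vanishes when $\tau_1=\dots=\tau_d$. In each summand, two of these $d$ variables lie in the same class.
- Its lexicographically leading monomial is $\tau^\lambda$. Indeed, the lexicographic order on sorted exponent vectors of equal length compares the multiplicities of the parts, starting from the largest part, and multiplicities add over the classes. So the type $\lambda$ is the largest one that occurs. It occurs only when every class contributes a permutation of its leading monomial, and all these contributions are positive.

The second property shows that the $G_\lambda$ are linearly independent.

Define a functional $\ell_\lambda$ on forms of degree $N$ by sending $c_{\alpha_1}\cdots c_{\alpha_N}$ to the coefficient of $\tau^\alpha$ in $G_\lambda$. This is well defined by symmetry, and
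$$\ell_\lambda\big(P(\tau_1)\cdots P(\tau_N)\big)=G_\lambda(\tau_1,\dots,\tau_N).$$
The degree $N$ part of $\mathcal I$ is spanned by the products $P(\tau)^dP(\tau_{d+1})\cdots P(\tau_N)$. By the first property, every $\ell_\lambda$ annihilates it. We thus have as many independent functionals on the quotient as there are admissible monomials. Since these monomials span the quotient, they form a basis. ∎

## Appendix B. Proof of Lemma 2

Specialize $P(\tau)=\prod_{i=1}^l(\tau+t_i)$. The $c_i$ are then the elementary symmetric polynomials in the $t_i$, including 1, and they belong to $T_1$.

*Step 1: $T_{j+1}=\sum_ic_iT_j$ for $j\ge l-1$.* This is the straightening argument of [10]. Let $t^\alpha\in T_{j+1}$. Since $j+2>l$, some integer $b\in\{0,\dots,j+1\}$ is not an entry of $\alpha$. Let $H=\{i:\alpha_i>b\}$, and obtain $\beta$ from $\alpha$ by lowering the entries in $H$ by one. Then $t^\beta\in T_j$, and every entry of $\beta$ in $H$ exceeds every entry outside $H$.

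It follows that $c_{l-|H|}t^\beta$ equals $t^\alpha$ plus monomials of $T_{j+1}$ whose exponents have a smaller sum of squares. Induction on this sum proves the claim.

*Step 2: $T_N=\sum_k\omega_kT_{N-d}$.* By Step 1, $T_N$ is spanned by the products of elements of $T_{l-1}$ with forms of degree $N-l+1$ in the $c_i$.

The indices $0,\dots,l$ are covered by $\lfloor l/2\rfloor+1$ adjacent pairs. An admissible monomial therefore has degree at most $(\lfloor l/2\rfloor+1)(d-1)$, which is less than $N-l+1$ by hypothesis. By Lemma 9, every form of degree $N-l+1$ lies in $\mathcal I$. Writing it as a combination of the $\omega_k$ with coefficients of degree $N-l+1-d$ proves the claim.

*Step 3.* We have $\omega_0=(t_1\cdots t_l)^d$, and Taylor's formula gives $\omega_k=\partial^k\omega_0/k!$. The space $T_{N-d}$ is invariant under $\partial$. The Leibniz rule and induction on $k$ therefore give
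$$\omega_kT_{N-d}\subset\sum_{j=0}^k\partial^j(\omega_0T_{N-d}).$$
Since $k\le ld$, Step 2 shows that $T_N$ is contained in the sum stated in the lemma. The reverse inclusion is clear. ∎
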